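# A COMPLEXITY DICHOTOMY FOR P-PROPERTIES OF SYMMETRIC CONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The P-matrix property has several extensions to Euclidean Jordan algebras, ranging from the P-property of Gowda, Sznajder and Tao to the Cartesian P-property of Kong, Tunçel and Xiu. On products of copies of a fixed simple algebra, we consider every property in this range that is defined by a closed, homogeneous, blockwise sign-reversal condition. We prove a dichotomy for the transformations that can be joined to the identity without losing the property. Either the gradient method on the implicit Lagrangian solves the linear complementarity problem in time polynomial in the input length and a condition number, or the problem is PPAD-complete, already for bounded condition number and fixed accuracy. For smooth nonlinear problems with such Jacobians, the same alternative separates polynomially many from exponentially many evaluations. Among the properties defined by a convex conic condition on the Jordan product, only the Cartesian P-property lies on the tractable side. For blocks of rank at least two, the P-, Jordan P- and order P-properties all give PPAD-complete problems. They do so also on a single semidefinite cone of growing order, with polynomially bounded condition number.

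**Keywords:** Symmetric cone complementarity problem, implicit Lagrangian, Cartesian P-property, Jordan P-property, PPAD-completeness.

**AMS Subject Classification:** 90C33, 90C60, 17C55, 68Q17

## 1 Introduction

Consider a Euclidean Jordan algebra $\mathcal J$ with cone of squares $K$, and a continuous mapping $F:\mathcal J\to\mathcal J$. The symmetric cone complementarity problem (SCCP) asks for a point $x$ with

$$x\in K,\qquad F(x)\in K,\qquad \langle x,F(x)\rangle=0. \tag{1.1}$$

The problem is *linear* if $F(x)=Lx+q$. When it has exactly one solution for every $q$, the transformation $L$ has the *GUS-property*.

On the nonnegative orthant, the GUS-property holds exactly for P-matrices, that is, for matrices that reverse the sign of no nonzero vector. In a Jordan algebra, sign reversal can be understood in several ways. Following the work of Gowda and Song (2000) on semidefinite problems, Gowda, Sznajder and Tao (2004) introduced the P-, Jordan P- and order P-properties. Tao and Gowda (2005) studied their nonlinear versions. For linear problems each of these properties guarantees a solution, but the P-property is known not to guarantee uniqueness. Building on Chen and Qi (2006), Kong, Tunçel and Xiu (2009) introduced the stronger Cartesian P-property, which does.

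Kong, Tunçel and Xiu also carried the *implicit Lagrangian* of Mangasarian and Solodov (1993) over to SCCP. For a fixed $\alpha>1$, their merit function is $M(x):=\varphi(x,F(x))$, where

$$\varphi(x,y):=\langle x,y\rangle+\frac1{2\alpha}\Big\{\|(x-\alpha y)_+\|^2-\|x\|^2+\|(y-\alpha x)_+\|^2-\|y\|^2\Big\}. \tag{1.2}$$

Extending Facchinei and Kanzow (1997), they proved that a stationary point of $M$ solves (1.1) exactly when it is *regular*, and they established regularity under the uniform Cartesian P-property. They regarded regularity as describing tractable nonmonotone problems, and asked how it relates to the P-properties of Gowda et al. This raises a broader question: which extensions of the P-matrix property lead to problems that can be solved efficiently, by any method?

We use the class PPAD of Papadimitriou (1994) to express hardness. Its complete problems include approximate Brouwer fixed points and bimatrix games (Chen, Deng and Teng 2009). The classical P-matrix problem is not expected to be among them, since it also belongs to the local search class PLS (Daskalakis and Papadimitriou 2011; see also Fearnley, Gordon, Mehta and Savani 2020).

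In this paper we take $\mathcal J=V^m$, where $V$ is a fixed simple algebra and $m$ varies. Section 2 defines a family of blockwise P-properties that contains the four named above. For each of them we consider the transformations that can be joined to the identity without losing the property. This is no restriction for the P-, Jordan P- and Cartesian P-properties. We call the property *tame* if all these transformations have the GUS-property, and *wild* otherwise. Our main result, Theorem 5.5, is as follows.

- For a tame property, all stationary points of the implicit Lagrangian are solutions. The gradient method solves the linear problem in time polynomial in the input length and the condition number (2.3).
- For a wild property, the linear problem is PPAD-complete, even with bounded condition number and fixed accuracy. Smooth nonlinear problems need exponentially many evaluations at inverse polynomial accuracy. On some linear instance, every $C^1$ merit function with bounded level sets has a stationary point that is not a solution.

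Thus, unless PPAD is solvable in polynomial time, the implicit Lagrangian handles every class in this family that any polynomial algorithm handles.

Section 3 treats tame properties. Section 4 contains the main construction: a single failure of uniqueness yields complementarity problems that act as linear amplifiers of arbitrarily high gain, while staying uniformly far from losing the P-property. Section 5 couples these amplifiers to obtain the hardness results. Section 6 shows that the Cartesian P-property is the only tame property defined by a convex conic condition on the Jordan product. It also shows that the three properties of Gowda et al. are wild when $V$ has rank at least two, and it treats a single semidefinite cone. Section 7 contains some remarks.

Several of our tools are standard. The convergence argument is that of Polyak (1963), and related gradient inequalities for D-gap functions were studied by Li, Meng and Yang (2022). Rank-one perturbations are used as in the radius theorems of Dontchev, Lewis and Rockafellar (2003). The coupling preserves the P-property by a small-gain argument in the sense of Zames (1966). The hard problems from which we reduce are quoted in Theorems 2.5 and 2.6.

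**Notation:** We write $x^{(\nu)}$ for the $\nu$th block of $x\in V^m$, $x_+$ for the projection of $x$ onto the cone of squares, and $|x|:=x_++(-x)_+$. The identity operator is $I$, the adjoint of $L$ is $L^T$, and $\|L\|$ is its operator norm. The function $\operatorname{clip}(t):=t_+-(t-1)_+$ projects $\mathbb R$ onto $[0,1]$ and acts on vectors componentwise.

## 2 Preliminaries

Our reference for Jordan algebras is Faraut and Korányi (1994). Throughout, $V$ is a simple Euclidean Jordan algebra with identity $e$, cone of squares $K_V$ and the trace inner product. In particular, $\|e\|\ge1$.

A pair $(a,b)\in K\times K$ is *complementary* if $\langle a,b\rangle=0$, or equivalently $a\circ b=0$. These are exactly the pairs $(z_+,(-z)_+)$ with $z\in\mathcal J$. We put

$$\Sigma:=\{(a-a',\,b-b'):\ (a,b)\text{ and }(a',b')\text{ are complementary}\}.$$

Every $(d,s)\in\Sigma$ satisfies $\langle d^{(\nu)},s^{(\nu)}\rangle\le0$ for all $\nu$.

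Accuracy is measured by the natural residual $r_F(x):=x-(x-F(x))_+$. Note that the pair $(x-r_F(x),\,F(x)-r_F(x))$ is complementary. The function $\varphi$ is continuously differentiable and nonnegative, and its zeros are the complementary pairs. Moreover,

$$\frac{\alpha-1}{\alpha}\|r_F(x)\|^2\le M(x)\le(\alpha-1)\|r_F(x)\|^2; \tag{2.1}$$

see Tseng, Yamashita and Fukushima (1996), or Section 4 and (6.6) of Kong, Tunçel and Xiu (2009).

The four P-properties of the introduction correspond to the following subsets of $V\times V$:

$$\begin{aligned}
\mathcal R_{\rm P}&:=\{(d,s):\ d\text{ and }s\text{ operator commute},\ -d\circ s\in K_V\},\\
\mathcal R_{\rm Jor}&:=\{(d,s):\ -d\circ s\in K_V\},\\
\mathcal R_{\rm ord}&:=\{(d,s):\ |d-s|\pm(d+s)\in K_V\},\\
\mathcal R_{\rm Car}&:=\{(d,s):\ \langle d,s\rangle\le0\}.
\end{aligned}$$

**Definition 2.1** *A reversal cone is a closed set $\mathcal R\subseteq V\times V$ such that $t\mathcal R\subseteq\mathcal R$ for all real $t$ and $\mathcal R_{\rm P}\subseteq\mathcal R\subseteq\mathcal R_{\rm Car}$. We write $(d,s)\in\mathcal R^m$ if $(d^{(\nu)},s^{(\nu)})\in\mathcal R$ for all $\nu$. A linear transformation $L$ on $V^m$ has the $\mathcal R$-property if $(d,Ld)\in\mathcal R^m$ implies $d=0$.*

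The four sets above give the P-, Jordan P-, order P- and Cartesian P-properties, respectively. They are reversal cones by the next lemma.

**Lemma 2.2** *We have $\mathcal R_{\rm P}\subseteq\mathcal R_{\rm Jor}\subseteq\mathcal R_{\rm ord}\subseteq\mathcal R_{\rm Car}$. If $(d,s)\in\mathcal R_{\rm ord}$ and $\langle d,s\rangle=0$, then $d\circ s=0$.*

**Proof.** The first inclusion is clear. Put $u=d-s$ and $v=d+s$, so that $u^2-v^2=-4\,d\circ s$. If this element lies in $K_V$, then $|u|-|v|\in K_V$ by monotonicity of the square root (Gowda, Sznajder and Tao 2004). This gives the second inclusion.

Suppose that $a=|u|+v$ and $b=|u|-v$ lie in $K_V$. Then $-4\langle d,s\rangle=\langle a,b\rangle\ge0$. In the case of equality, $-4\,d\circ s=a\circ b=0$. $\square$

Fix a reversal cone $\mathcal R$. For $L$ on $V^m$, define

$$\begin{aligned}\mu(L)&:=\inf\{\|Ld-s\|:\ (d,s)\in\mathcal R^m,\ \|d\|=1\},\\ \sigma(L)&:=\inf\{\|Ld-s\|:\ (d,s)\in\Sigma,\ \|d\|=1\}.\end{aligned} \tag{2.2}$$

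Both functions are $1$-Lipschitz in $L$, and both are at least $1$ at $L=I$. For direct sums, $\mu(L_1\oplus L_2)\ge\min\{\mu(L_1),\mu(L_2)\}$.

Since $\mathcal R$ is closed, $L$ has the $\mathcal R$-property exactly when $\mu(L)>0$. If $\|d\|=1$, a rank-one perturbation of norm $\|Ld-s\|$ makes $L$ map $d$ to $s$. Hence $\mu(L)$ is the distance from $L$ to the transformations without the property. We define the *condition number*

$$\operatorname{cond}(L):=\max\{\|L\|,\ 1/\mu(L)\}. \tag{2.3}$$

The number $\sigma(L)$ measures the sensitivity of solutions. If $x$ and $x'$ solve the linear problem for $q$ and $q'$, then

$$\sigma(L)\,\|x-x'\|\le\|q-q'\|. \tag{2.4}$$

Let $\mathcal P_m$ be the connected component of $I$ in the open set of transformations on $V^m$ with the $\mathcal R$-property. It is open and path connected, and

$$L\in\mathcal P_m,\quad \|E\|<\mu(L)\quad\Longrightarrow\quad L+E\in\mathcal P_m. \tag{2.5}$$

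**Definition 2.3** *The cone $\mathcal R$ is tame if, for every $m$, every $L\in\mathcal P_m$ has the GUS-property. Otherwise it is wild.*

For computational statements, we fix a basis of $V$ in which the Jordan product and the inner product have rational coefficients. The standard bases of the simple algebras have this property. The projection onto $K_V$ is then a fixed semialgebraic map, and it can be computed to any given number of digits in polynomial time. We study the following promise problem.

> **LCP($\mathcal R$).** The input consists of $m$, rational data $L\in\mathcal P_m$, $q\in V^m$ and $\varepsilon\in(0,1)$ in binary, and an integer $\kappa\ge\operatorname{cond}(L)$ in unary. Find a rational $x$ with $\|r_F(x)\|\le\varepsilon$, where $F(x)=Lx+q$.

**Proposition 2.4** *If $L$ has the $\mathcal R$-property, then for every $q$ the linear problem has a solution and $M$ has bounded level sets. LCP($\mathcal R$) belongs to PPAD, also when $L$ is only promised to have the $\mathcal R$-property and condition number at most $\kappa$.*

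**Proof.** Let $\kappa\ge\operatorname{cond}(L)$ and $\rho=r_F(x)$. The complementary pair $(x-\rho,F(x)-\rho)$ lies in $\mathcal R^m$. Hence

$$\|x-\rho\|\le\kappa\big(\|q\|+(1+\kappa)\|\rho\|\big),$$

and the level sets of $M$ are bounded by (2.1).

Choose $R>\kappa(\|q\|+1+\kappa)$. Let $T(x)$ be the projection of $z:=(x-F(x))_+$ onto the ball of radius $R$ about the origin. Suppose that $w:=x-T(x)$ has norm at most $1$. We claim that $\|z\|\le R$, so that $w=r_F(x)$.

Otherwise $T(x)=\tau z$ with $0<\tau<1$. Put $d=\tau z$ and $s=(F(x)-x)_+-(1-\tau)z$. These elements operator commute, and $d\circ s=-\tau(1-\tau)z^2$. Thus $(d,s)\in\mathcal R^m$. Since $x=d+w$ and $F(x)=s+w$, we obtain

$$R/\kappa\le\|Ld-s\|=\|w-Lw-q\|\le1+\kappa+\|q\|,$$

a contradiction.

Brouwer's theorem now gives a solution. Finding an approximate fixed point of a polynomial-time computable Lipschitz self-map of a box belongs to PPAD (Papadimitriou 1994, Etessami and Yannakakis 2010). We apply this to $T$ on a box containing the ball. $\square$

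We end the section with the two hardness results that we use. An instance of PURE-CIRCUIT is a finite set of nodes and gates in which each node is an output of exactly one gate. One must assign a value in $\{0,1,\bot\}$ to each node, subject to two rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

**Theorem 2.5** (Deligkas, Fearnley, Hollender and Melissourgos 2024) *PURE-CIRCUIT is PPAD-complete.*

**Theorem 2.6** (Babichenko 2016; for deterministic algorithms, Hirsch, Papadimitriou and Vavasis 1989) *There are constants $\lambda_0>0$ and $\theta_0\in(0,1)$ with the following property. Suppose that a randomized algorithm, for every $T:[0,1]^N\to[0,1]^N$ that is $\lambda_0$-Lipschitz in the maximum norm, finds with probability at least $1/2$ a point $t$ with $\|T(t)-t\|_\infty\le\theta_0$. Then it uses $2^{\Omega(N)}$ evaluations of $T$ in the worst case.*

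## 3 Implicit Lagrangian for Tame Properties

In this section we derive a global gradient inequality for $M$. The first step turns uniqueness into a quantitative statement.

**Proposition 3.1** *If $\mathcal R$ is tame, then $\sigma(L)\ge\mu(L)$ for every $L\in\mathcal P_m$.*

**Proof.** Otherwise there are complementary pairs $(a,b)$ and $(a',b')$ whose difference $(d,s)$ satisfies $\|d\|=1$ and $\|Ld-s\|<\mu(L)$. By (2.5), the transformation $L'x:=Lx+\langle d,x\rangle(s-Ld)$ belongs to $\mathcal P_m$. Since $L'd=s$, both $a$ and $a'$ solve the linear problem with data $L'$ and $q=b-L'a$. This contradicts tameness. $\square$

The gradient of $M$ involves the adjoint of the Jacobian, so we need the following lemma.

**Lemma 3.2** *Every linear transformation $L$ satisfies $\sigma(L^T)=\sigma(L)$.*

**Proof.** By symmetry, it suffices to assume $\sigma:=\sigma(L)>0$ and prove $\sigma(L^T)\ge\sigma$.

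Let $P(w)$ denote the quadratic representation of $w\in\operatorname{int}K$. The operator $Q=P(w^{1/2})$ is self-adjoint, maps $K$ onto $K$, and has square $P(w)$. Given $d$, put $z=Qd$. The pairs

$$\big(Q^{-1}z_+,\ Q(-z)_+\big)\quad\text{and}\quad\big(Q^{-1}(-z)_+,\ Qz_+\big)$$

are complementary, and their difference is $(d,-P(w)d)$. Hence the smallest singular value of $L+P(w)$ is at least $\sigma$. The same holds for its adjoint $L^T+P(w)$.

For $\tau>0$, define $G(x):=L^Tx-\tau x^{-1}$ on $\operatorname{int}K$. Its derivative is $L^T+P(\sqrt\tau\,x^{-1})$, so $\|G'(x)^{-1}\|\le1/\sigma$. A lift under $G$ of a half-open line segment therefore has finite length and converges. Along the lift, $\tau x^{-1}=L^Tx-G(x)$ is bounded, so the limit lies in $\operatorname{int}K$.

A local homeomorphism from a connected open set into $\mathcal J$ with this lifting property is a homeomorphism onto $\mathcal J$ (Plastock 1974). Thus $G^{-1}$ is defined everywhere and is $(1/\sigma)$-Lipschitz.

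Finally, let $(a,b)$ be complementary. Put $z=a-b$ and $x_\tau=\frac12\big(z+(z^2+4\tau e_{\mathcal J})^{1/2}\big)$, where $e_{\mathcal J}$ is the identity of $\mathcal J$. By the spectral decomposition of $z$, we have $(x_\tau,\tau x_\tau^{-1})\to(a,b)$ as $\tau\downarrow0$. Applying this to two complementary pairs and passing to the limit gives

$$\sigma\|a-a'\|\le\|L^T(a-a')-(b-b')\|.\qquad\square$$

We now rewrite the gradient of $\varphi$. For $x,y\in\mathcal J$, put $u=x-\alpha y$ and $v=x-y/\alpha$, and form the complementary pairs

$$(a,b):=\big(v_+,\ \alpha(-v)_+\big),\qquad (a',b'):=\big(u_+,\ \alpha^{-1}(-u)_+\big).$$

Differentiating (1.2) and using $z=z_+-(-z)_+$, we find

$$\nabla_y\varphi(x,y)=a-a',\qquad -\nabla_x\varphi(x,y)=b-b'. \tag{3.1}$$

In particular, $\nabla\varphi$ has a Lipschitz constant $\ell$ that depends only on $\alpha$.

**Theorem 3.3** *Let $\mathcal R$ be tame and let $F$ be continuously differentiable. If $F'(x)\in\mathcal P_m$ and $\operatorname{cond}(F'(x))\le\kappa$, where $\kappa\ge1$, then*

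$$M(x)\le c_\alpha\kappa^4\,\|\nabla M(x)\|^2,\qquad c_\alpha:=9\ell\,(1-\alpha^{-2})^{-2}. \tag{3.2}$$

*In particular, if such a point is stationary, then it solves (1.1).*

**Proof.** Let $L=F'(x)$ and $y=F(x)$, and put $(d,s)=(a-a',b-b')\in\Sigma$. By (3.1), $\nabla M(x)=L^Td-s$. Proposition 3.1 and Lemma 3.2 give $\|d\|\le\kappa\|\nabla M(x)\|$. Since $\|s\|\le\|\nabla M(x)\|+\kappa\|d\|$, it follows that

$$\|d\|+\|s\|\le3\kappa^2\|\nabla M(x)\|.$$

Put $\xi=x-a'$. From $x-\alpha y=a'-\alpha b'$ we get $y-b'=\xi/\alpha$. From $x-y/\alpha=a-b/\alpha$ we then get $(1-\alpha^{-2})\xi=d-s/\alpha$. Both $\varphi$ and its gradient vanish at $(a',b')$. Hence

$$M(x)\le\frac\ell2\big(\|\xi\|^2+\|\xi/\alpha\|^2\big)\le\ell\,(1-\alpha^{-2})^{-2}\big(\|d\|+\|s\|\big)^2,$$

which proves (3.2). $\square$

**Corollary 3.4** *Let $\mathcal R$ be tame.*

*(i) Suppose that all Jacobians of $F$ lie in $\mathcal P_m$ and have condition number at most $\kappa$, and that $F'$ is $\beta$-Lipschitz. Starting from a point $x^0$ with $M(x^0)\le1$, the gradient method reaches $\|r_F(x)\|\le\varepsilon$ after $O\big(\kappa^4(\kappa^2+\beta)\log(2/\varepsilon)\big)$ evaluations of $F$ and $F'$, for every $\varepsilon\in(0,1)$.*

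*(ii) LCP($\mathcal R$) is solvable in polynomial time.*

**Proof.** Since $\varphi\ge0$, we have $\|\nabla\varphi\|^2\le2\ell\varphi$. Put $\Lambda=2\ell\kappa^2+\beta\sqrt{2\ell M(x^0)}$. Whenever $M(x)\le M(x^0)$, the Lipschitz bounds on $\nabla\varphi$, $F$ and $F'$ give

$$M(x+h)\le M(x)+\langle\nabla M(x),h\rangle+\frac\Lambda2\|h\|^2.$$

By (3.2), the step $h=-\nabla M(x)/\Lambda$ multiplies $M$ by at most $1-(2c_\alpha\kappa^4\Lambda)^{-1}$. Together with (2.1), this proves (i).

For (ii), take $\alpha=2$, a rational $\ell$, and $x^0=0$, so that $M(x^0)\le\|q\|^2$. Here $\beta=0$, and the displayed inequality holds for all $x$. A step computed with gradient error $\zeta$, in which we include the rounding of the iterate, satisfies

$$M(x+h)\le\Big(1-\frac1{2c_\alpha\kappa^4\Lambda}\Big)M(x)+\frac{\|\zeta\|^2}{2\Lambda}.$$

Keep $\|\zeta\|$ below a sufficiently small constant multiple of $\varepsilon/\kappa^2$. Then $O\big(\kappa^6\log((2+\|q\|)/\varepsilon)\big)$ steps suffice. The steps are bounded because $\|\nabla M\|^2\le2\Lambda M$, so all iterates have polynomial length. $\square$

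## 4 Amplifiers for Wild Properties

In this section $\mathcal R$ is wild. We construct a linear complementarity problem that receives a number $t$ through a short vector $p$ and returns almost the same number through a short vector $g$. The constant $\delta$ below does not depend on how short these vectors are.

**Lemma 4.1** *There are $k\ge1$ and $\delta\in(0,1]$ with the following property. For all $\eta,\theta\in(0,1)$, there exist rational data $A\in\mathcal P_k$, $q_0,p,g\in V^k$ and $\gamma\in\mathbb R$ such that*

$$\operatorname{cond}(A)\le1/\delta,\qquad\|p\|\le\eta,\qquad\|g\|\le\eta,$$

*and, for all $t\in[0,1]$ and $x\in V^k$,*

$$\big|\langle g,x\rangle-\gamma-t\big|\le\theta+\frac{17}{\delta\eta}\,\big\|x-(x-Ax-q_0-tp)_+\big\|. \tag{4.1}$$

**Proof.** For some $k$, there is $L_1\in\mathcal P_k$ without the GUS-property. Solutions exist by Proposition 2.4, so uniqueness fails, and (2.4) gives $\sigma(L_1)=0$. Join $I$ to $L_1$ by a path in $\mathcal P_k$. By compactness, we can choose $\delta\in(0,1]$ so that the condition number is less than $1/\delta$ along the path.

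On this path, $\sigma$ takes every value in $[0,1]$. Take a point where $\sigma=\eta^2/6$. A nearby rational transformation $A\in\mathcal P_k$ satisfies

$$\operatorname{cond}(A)\le1/\delta,\qquad \eta^2/8<\sigma(A)<\eta^2/4 .$$

By Proposition 2.4 and (2.4), the problem with data $(A,q)$ has a unique solution $X(q)$, and $X$ is $(1/\sigma(A))$-Lipschitz.

By (2.2) and homogeneity, there are complementary pairs $(a_1,b_1)$ and $(a_0,b_0)$ whose difference $(d,s)$ satisfies

$$\|d\|=2/\eta,\qquad\|Ad-s\|<(1+\theta)\,\sigma(A)\,\|d\|.$$

Set

$$q_0=b_0-Aa_0,\qquad p=s-Ad,\qquad g=d/\|d\|^2,\qquad\gamma=\langle g,a_0\rangle .$$

Then $\|p\|<\eta$, $\|g\|<\eta$, $X(q_0)=a_0$ and $X(q_0+p)=a_1$. The function

$$f(t):=\langle g,X(q_0+tp)\rangle-\gamma$$

satisfies $f(0)=0$ and $f(1)=1$. It is Lipschitz with constant $\lambda:=\|g\|\|p\|/\sigma(A)<1+\theta$. Thus $1-\lambda(1-t)\le f(t)\le\lambda t$ on $[0,1]$, and so

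$$\max_{0\le t\le1}|f(t)-t|<\theta. \tag{4.2}$$

This inequality and the bounds on $p$ and $g$ are strict. They persist when $q_0,p,g,\gamma$ are replaced by sufficiently close rational data.

Now let $q=q_0+tp$ and $\rho=x-(x-Ax-q)_+$. The pair $(x-\rho,\ Ax+q-\rho)$ is complementary, which means that $x-\rho=X\big(q+(A-I)\rho\big)$. Hence

$$\|x-X(q)\|\le\Big(1+\frac{\|A\|+1}{\sigma(A)}\Big)\|\rho\|\le\frac{17}{\delta\eta^2}\|\rho\|.$$

Combining this with (4.2) and $\|g\|\le\eta$ proves (4.1). $\square$

We next connect many copies of one amplifier. Fix the data of Lemma 4.1 for

$$\theta=\frac1{20},\qquad\eta=\frac{\delta}{24\|e\|},$$

and fix a rational $\varepsilon_0\in(0,\delta\eta/1020]$. These data depend only on $\mathcal R$.

Let $W\in\mathbb R^{N\times N}$ with $\|W\|\le8$, and let $b\in\mathbb R^N$. For $i=1,\dots,N$, introduce variables $x_i\in V^k$ and $u_i,v_i\in V$. Define the affine functions

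$$y_i:=\langle g,x_i\rangle-\gamma,\qquad w:=Wy+b,\qquad t_i:=\langle e,u_i-v_i\rangle/\|e\|^2 .$$

With $m=N(k+2)$, let $F$ be the affine mapping on $V^m$ whose components corresponding to $x_i$, $u_i$ and $v_i$ are, respectively,

$$Ax_i+q_0+t_ip,\qquad u_i-w_ie,\qquad v_i-(w_i-1)e. \tag{4.3}$$

**Proposition 4.2** *The linear part $L$ of (4.3) belongs to $\mathcal P_m$, and $\operatorname{cond}(L)\le2/\delta$. At every point where $\|r_F\|\le\varepsilon_0$,*

$$\|y-\operatorname{clip}(Wy+b)\|_\infty\le1/10 .$$

**Proof.** Write $L=D+E$, where $D$ is the direct sum of $N$ copies of $A\oplus I\oplus I$. Then $\mu(D)\ge\delta$ and $\|D\|\le1/\delta$. Deforming each copy of $A$ to the identity shows that $D\in\mathcal P_m$.

The operator $E$ maps the $x$-variables to the $(u,v)$-components with norm at most $8\sqrt2\,\|e\|\eta$. It maps the $(u,v)$-variables to the $x$-components with norm at most $\sqrt2\,\eta$. Hence $\|E\|\le12\|e\|\eta=\delta/2$. The first assertion follows from (2.5) and the Lipschitz continuity of $\mu$.

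The residuals in the blocks $u_i$ and $v_i$ are $u_i-(w_i)_+e$ and $v_i-(w_i-1)_+e$. Thus $|t_i-\operatorname{clip}(w_i)|\le2\varepsilon_0$. If $t_i$ is replaced by $\operatorname{clip}(w_i)$, the residual corresponding to $x_i$ has norm at most $3\varepsilon_0$. Now (4.1) gives

$$|y_i-\operatorname{clip}(w_i)|\le\frac1{20}+\frac{51\,\varepsilon_0}{\delta\eta}\le\frac1{10}.\qquad\square$$

## 5 Hardness and the Dichotomy

We first express PURE-CIRCUIT by inequalities. Call $y\in\mathbb R^N$ an *equilibrium* of $(W,b)$ if, with $w=Wy+b$, every index $i$ satisfies

$$y_i\ge-\tfrac1{10},\qquad w_i\le0\ \Rightarrow\ y_i\le\tfrac1{10},\qquad w_i\ge1\ \Rightarrow\ y_i\ge\tfrac9{10}. \tag{5.1}$$

**Lemma 5.1** *Finding an equilibrium is PPAD-hard for integer data with $\|W\|\le8$.*

**Proof.** Trees of PURIFY gates copy the values $0$ and $1$. We may therefore assume that each node of a PURE-CIRCUIT instance is used as an input at most once.

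For a NOR gate with inputs $i,j$ and output $l$, set $w_l=2-4y_i-4y_j$. For a PURIFY gate with input $i$ and outputs $j,l$, set $w_j=4y_i-1$ and $w_l=4y_i-2$. All absolute row and column sums of $W$ are at most $8$, so $\|W\|\le8$.

Given an equilibrium, assign to node $i$ the value $0$ if $y_i\le1/10$, the value $1$ if $y_i\ge9/10$, and $\bot$ otherwise.

At a NOR gate, two inputs equal to $0$ give $w_l\ge1$. An input equal to $1$ gives $y_i+y_j\ge4/5$, and hence $w_l\le0$.

At a PURIFY gate, input $0$ gives $w_j,w_l\le0$, and input $1$ gives $w_j,w_l\ge1$. In every case, either $y_i\ge1/2$ and $w_j\ge1$, or $y_i\le1/2$ and $w_l\le0$. So all gates are satisfied, and Theorem 2.5 applies. $\square$

**Theorem 5.2** *If $\mathcal R$ is wild, then LCP($\mathcal R$) is PPAD-complete. It remains so when $\kappa$ and $\varepsilon$ are fixed to suitable constants depending only on $\mathcal R$.*

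**Proof.** Membership was proved in Proposition 2.4. Given $(W,b)$, the rational mapping (4.3) is constructed in polynomial time. By Proposition 4.2, it is an instance with $\kappa=\lceil2/\delta\rceil$ and $\varepsilon=\varepsilon_0$. The vector $y$ of any answer satisfies (5.1). $\square$

The next two results need no complexity assumption.

**Theorem 5.3** *If $\mathcal R$ is wild, there is a linear problem with $L\in\mathcal P_{k+2}$ for which the following holds. Every $C^1$ function $\Psi:\mathcal J\to[0,\infty)$ that has bounded level sets and vanishes exactly on the solution set has a stationary point that is not a solution. In particular, this applies to $M$.*

**Proof.** Use (4.3) with $N=1$, $W=4$ and $b=-3/2$. For $t\in\{0,1\}$, choose $x_1=X(q_0+tp)$, then $u_1=(w_1)_+e$ and $v_1=(w_1-1)_+e$. Since $|y_1-t|\le1/20$, we have $t_1=\operatorname{clip}(w_1)=t$. Thus there are solutions with $t_1=0$ and with $t_1=1$.

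A solution with $t_1=1/4$ would have $y_1\le3/10$ by (4.1). This would give $t_1=\operatorname{clip}(w_1)=0$, which is impossible.

So the hyperplane $\{t_1=1/4\}$ separates two zeros of $\Psi$ and contains none. Because the level sets are compact, $\Psi$ has a positive infimum on this hyperplane and satisfies the Palais–Smale condition. The mountain pass theorem (Ambrosetti and Rabinowitz 1973) gives a stationary point whose value is at least this infimum. The last assertion follows from Proposition 2.4. $\square$

**Theorem 5.4** *Let $\mathcal R$ be wild and let $m=kN$. There are a point $x^0$, a tolerance $\varepsilon\ge(2m)^{-O(1)}$, and a family of $C^\infty$ mappings $F$ on $V^m$ with the following properties.*

*(i) All Jacobians lie in $\mathcal P_m$ and have condition number at most $2/\delta$. Moreover, $F'$ is $1$-Lipschitz and $M(x^0)\le1$.*

*(ii) A randomized algorithm that finds a point with $\|r_F(x)\|\le\varepsilon$ with probability at least $1/2$, for every member of the family, uses $2^{\Omega(m)}$ evaluations of $F$ and $F'$ in the worst case.*

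**Proof.** Take $T$ as in Theorem 2.6, and extend it to $\mathbb R^N$ by $T(y):=T(\operatorname{clip}y)$. We first smooth it by the usual device of averaging over shifted grids.

Put $h=\theta_0/(3\lambda_0)$. For $a=0,\dots,N$, consider the cubical grid with walls at $h\big(\mathbb Z+\frac a{N+1}\big)$ in every coordinate. Let $\pi_a(y)$ be the center of a cell containing $y$.

Choose a smooth $1$-periodic function $\chi$ with values in $[0,1]$ that vanishes within distance $\frac1{4(N+1)}$ of $\mathbb Z$ and equals $1$ at distance at least $\frac1{2(N+1)}$ from $\mathbb Z$. We can arrange that $\chi'=O(N)$ and $\chi''=O(N^2)$. Define

$$\omega_a(y):=\prod_{j=1}^N\chi\Big(\frac{y_j}h-\frac a{N+1}\Big),\qquad \widetilde T(y):=\frac{\sum_a\omega_a(y)\,T(\pi_a(y))}{\sum_a\omega_a(y)} .$$

Each of the $N$ coordinates contributes a factor less than $1$ for at most one $a$. So some $\omega_a(y)$ equals $1$. Also, $\pi_a$ is locally constant on the support of $\omega_a$. It follows that:

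- $\widetilde T:\mathbb R^N\to[0,1]^N$ is smooth, and $\|\widetilde T(y)-T(y)\|_\infty\le\theta_0/3$;
- its first two derivatives are bounded by a polynomial in $N$, independently of $T$;
- its value and derivative at a point are determined by $N+1$ values of $T$.

Apply Lemma 4.1 with $\theta=\theta_0/3$ and a number $\eta$ chosen below. For $x=(x_1,\dots,x_N)\in(V^k)^N$, put

$$y_i=\langle g,x_i\rangle-\gamma,\qquad F_i(x)=Ax_i+q_0+\widetilde T_i(y)\,p .$$

The Jacobian of $F$ differs from $A\oplus\dots\oplus A$ by at most $\eta^2\sup\|\widetilde T'\|$. Its Lipschitz constant is at most $\eta^3\sup\|\widetilde T''\|$. At $x^0=(X(q_0),\dots,X(q_0))$, the residual has norm at most $\eta\sqrt N$. By (2.1) and (2.5), a suitable inverse polynomial $\eta$ therefore gives (i).

Put $\varepsilon=\delta\eta\theta_0/51$. If $\|r_F(x)\|\le\varepsilon$, then (4.1) gives $\|y-\widetilde T(y)\|_\infty\le2\theta_0/3$. Hence $t=\operatorname{clip}y$ satisfies $\|t-T(t)\|_\infty\le\theta_0$. Each evaluation of $(F,F')$ costs at most $N+1$ evaluations of $T$, so (ii) follows from Theorem 2.6. $\square$

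We can now state the main result.

**Theorem 5.5** *Let $V$ be a simple Euclidean Jordan algebra and let $\mathcal R\subseteq V\times V$ be a reversal cone. Exactly one of the following alternatives holds.*

*(a) For every $m$, $L\in\mathcal P_m$ and $q$, all stationary points of the implicit Lagrangian solve the linear problem. The gradient method solves LCP($\mathcal R$) in polynomial time, and the polynomial evaluation bound of Corollary 3.4(i) holds for nonlinear problems.*

*(b) For some $m$, $L\in\mathcal P_m$ and $q$, every $C^1$ merit function with bounded level sets has a stationary point that is not a solution. LCP($\mathcal R$) is PPAD-complete even for suitable fixed $\kappa$ and $\varepsilon$, and the exponential evaluation bound of Theorem 5.4 holds for nonlinear problems.*

*Alternative (a) holds if and only if $\mathcal R$ is tame.*

**Proof.** A tame cone satisfies (a) by Theorem 3.3 and Corollary 3.4. A wild cone satisfies (b) by Theorems 5.2–5.4. The first assertions of (a) and (b) exclude each other, since $M$ has bounded level sets. $\square$

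## 6 Cartesian P-property and Its Relaxations

To apply the dichotomy, we need a test for wildness. Omitting a single pair of the following kind is enough.

**Proposition 6.1** *Let $c\in V$ be a nonzero idempotent, and let $h\in V$ satisfy $c\circ h=h/2$. If $(c,h)\notin\mathcal R$, then $\mathcal R$ is wild.*

**Proof.** Any $x$ with $c\circ x=x$ is orthogonal to $h$, because $\langle x,h\rangle=\langle x,c\circ h\rangle=\frac12\langle x,h\rangle$. In particular, $\langle c,h\rangle=0$.

Let $\Pi$ be the orthogonal projection onto $c^\perp$, and define

$$L_0x:=\Pi x+\frac{\langle c,x\rangle h-\langle h,x\rangle c}{\|c\|^2}.$$

Then $L_0c=h$ and $\langle x,L_0x\rangle=\|\Pi x\|^2$. Suppose that $(d,L_0d)\in\mathcal R$. Since $\mathcal R\subseteq\mathcal R_{\rm Car}$, we get $d=tc$ for some real $t$. Thus $t(c,h)\in\mathcal R$, which forces $t=0$. So $L_0$ has the $\mathcal R$-property. The transformations $(1-t)L_0+tI$ are positive definite for $0<t\le1$, and therefore $L_0\in\mathcal P_1$.

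We show that $\sigma(L_0)=0$. The dual of the cone $K_V-\mathbb R_+(e-c)$ consists of the $x\in K_V$ with $\langle x,e-c\rangle=0$. Such $x$ satisfy $c\circ x=x$ and are therefore orthogonal to $h$. By the bipolar theorem, there are $y_j\in K_V$ and $\tau_j\ge0$ with

$$y_j-\tau_j(e-c)\to-h.$$

The pairs $(c,\tau_j(e-c))$ and $(0,y_j)$ are complementary, and their differences tend to $(c,h)=(c,L_0c)$. Hence $\sigma(L_0)=0<\mu(L_0)$, and $\mathcal R$ is wild by Proposition 3.1. $\square$

The Jordan P- and Cartesian P-properties are the two ends of a natural scale. Let $H:=\{z\in V:\langle e,z\rangle\ge0\}$. For a closed convex cone $C$ with $K_V\subseteq C\subseteq H$, put

$$\mathcal R_C:=\{(d,s):\ -d\circ s\in C\}.$$

This is a reversal cone. The choice $C=K_V$ gives the Jordan P-property, and $C=H$ gives the Cartesian P-property.

Here $\mathcal P_m$ contains every $L$ with the $\mathcal R_C$-property. Indeed, let $0\le t<1$, and suppose that all blocks of $-d\circ((1-t)Ld+td)$ lie in $C$. Adding $td^2$ shows that all blocks of $-d\circ Ld$ lie in $C$, so $d=0$. Thus the whole segment from $L$ to $I$ has the property. The same argument applies to $\mathcal R_{\rm P}$.

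**Theorem 6.2** *Let $C$ be a closed convex cone with $K_V\subseteq C\subseteq H$. If $C=H$, then LCP($\mathcal R_C$) is solvable in polynomial time. If $C\ne H$, then it is PPAD-complete, and all of alternative (b) in Theorem 5.5 holds.*

**Proof.** Since $\Sigma\subseteq\mathcal R_{\rm Car}^m$, the Cartesian P-property gives $\sigma(L)\ge\mu(L)>0$. By Proposition 2.4 and (2.4), $\mathcal R_H$ is tame.

Conversely, suppose that $\mathcal R_C$ is tame. By Proposition 6.1, $C$ contains $\pm h$ whenever $c\circ h=h/2$ for a nonzero idempotent $c$.

Let $c_i$ and $c_j$ be distinct members of a Jordan frame. Because $V$ is simple, there is an element $w$ with

$$c_i\circ w=c_j\circ w=w/2,\qquad w^2=c_i+c_j$$

(Faraut and Korányi 1994, Chapter IV). Then $c=\frac12(c_i+c_j+w)$ is an idempotent, and $c\circ(c_i-c_j)=\frac12(c_i-c_j)$. Hence $\pm(c_i-c_j)\in C$.

By the spectral theorem, every element of $e^\perp$ is a linear combination of such differences. Convexity gives $C\supseteq e^\perp+\mathbb R_+e=H$. So $\mathcal R_C$ is wild for $C\neq H$, and Theorem 5.5 applies. $\square$

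**Corollary 6.3** *Let $V$ have rank at least two. Then $\mathcal R_{\rm P}$, $\mathcal R_{\rm Jor}$ and $\mathcal R_{\rm ord}$ are wild. In particular, on products of three-dimensional second-order cones, the linear problem with any of these three properties is PPAD-complete for bounded condition number and fixed accuracy.*

**Proof.** There are an idempotent $c$ and an element $h\ne0$ with $c\circ h=h/2$. Since $\langle c,h\rangle=0$ and $c\circ h\ne0$, Lemma 2.2 shows that $(c,h)$ lies in none of the three cones. Apply Proposition 6.1 and Theorem 5.2. $\square$

This answers the question of Kong, Tunçel and Xiu for stationary points. By their Theorem 5.3, the non-solution stationary points of $M$ obtained above are not regular. So none of the three properties implies regularity, and no other smooth merit function with bounded level sets removes such points.

So far the number of blocks has been large. We finally show that hardness persists in the original setting of Gowda and Song, namely on a single semidefinite cone.

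**Theorem 6.4** *Let $\mathcal J=S^n$ be the algebra of real symmetric matrices, with $n$ part of the input. Finding a point with residual at most $\varepsilon$ in a linear problem with the order P-property is PPAD-complete, for instances with condition number $O(n^2)$ and $\varepsilon=\Omega(1/n)$. The same holds for the Jordan P-property and the P-property.*

**Proof.** Membership follows as in Proposition 2.4, since the projection onto $S^n_+$ can be approximated in polynomial time. For hardness, Lemma 2.2 shows that it suffices to treat $\mathcal R_{\rm ord}$. The norm on $S^n$ is the Frobenius norm.

Let $(W,b)$ be as in Lemma 5.1. Put $n=N+1$, $\tau=1/(120N)$ and $\varepsilon=\tau/40$, and let $\mathbf 1\in\mathbb R^N$ be the vector of ones. For $X\in S^n$, let $\tau y$ be the vector of the first $N$ entries of its last column. Set $w=Wy+b$ and

$$Z(X):=\begin{pmatrix}20\operatorname{Diag}(w)&\tau\mathbf 1\\ \tau\mathbf 1^T&-1\end{pmatrix},\qquad F(X):=X-Z(X).$$

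*Step 1: the order P-property.* The linear part of $F$ is $L=I-E$. With $z$ the last unit vector and $\Lambda=160/\tau$, we have

$$(EX)z=0,\qquad\|EX\|\le\Lambda\|Xz\|.$$

Let $(d,s)\in\mathcal R_{\rm ord}$, and put $\rho=Ld-s$, $u=d-s$ and $v=d+s$. Then $u=Ed+\rho$, so

$$z^T|u|z\le\|uz\|\le\|\rho\|.$$

Each of the matrices $a=|u|\pm v$ satisfies $0\preceq a\preceq2|u|$. Hence $\|az\|^2\le2\|u\|\,z^Taz\le4\|u\|\|\rho\|$. It follows that $\|vz\|\le2\sqrt{\|u\|\|\rho\|}$. Since $d=(u+v)/2$,

$$\|u\|\le\Lambda\|dz\|+\|\rho\|\le\Lambda\sqrt{\|u\|\|\rho\|}+\Big(\frac\Lambda2+1\Big)\|\rho\|.$$

The arithmetic–geometric mean inequality gives $\|u\|\le(\Lambda^2+\Lambda+2)\|\rho\|\le2\Lambda^2\|\rho\|$. Also $\|d\|\le\|u\|$, because $\langle d,s\rangle\le0$. Thus $\mu(L)\ge1/(2\Lambda^2)$, and $\operatorname{cond}(L)=O(n^2)$.

*Step 2: recovery of an equilibrium.* The residual is $X-Z(X)_+$. Write

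$$Z(X)_+=\begin{pmatrix}G&\tau\hat y\\ \tau\hat y^T&\xi\end{pmatrix},\qquad D:=20\operatorname{Diag}(w_+).$$

Compare $Z(X)$ with its diagonal part. Since the projection is nonexpansive, both $\|G-D\|$ and $\xi\ge0$ are at most $\sqrt{2N}\,\tau$.

The upper right block of the identity $Z_+(Z_+-Z)=0$ reads $G(\hat y-\mathbf 1)+(1+\xi)\hat y=0$. Therefore

$$\hat y=\big(G+(1+\xi)I\big)^{-1}G\,\mathbf 1 .$$

Because $G,D\succeq0$, the matrix $(G+(1+\xi)I)^{-1}G$ is within $\xi$ of $(G+I)^{-1}G$ in operator norm. By the resolvent identity, the latter is within $\|G-D\|$ of $(D+I)^{-1}D$. Hence

$$\|\hat y-(D+I)^{-1}D\mathbf 1\|\le2\sqrt2\,N\tau\le1/40 .$$

If the residual has norm at most $\varepsilon$, then $\|y-\hat y\|\le1/40$. Consequently

$$\left|\,y_i-\frac{20(w_i)_+}{1+20(w_i)_+}\right|\le\frac1{20}\qquad(i=1,\dots,N).$$

Since $\frac{20}{21}-\frac1{20}>\frac9{10}$, the vector $y$ satisfies (5.1). Lemma 5.1 completes the proof. $\square$

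## 7 Final Remarks

For the classes $\mathcal P_m$, uniqueness of solutions decides the complexity of the well-conditioned problem. If uniqueness always holds, the implicit Lagrangian yields a polynomial algorithm. If it fails once, the class contains PPAD-complete problems. In particular, the problems of Corollary 6.3 and Theorem 6.4 cannot be reduced in polynomial time to the classical P-matrix problem unless PPAD is contained in PLS.

Three questions remain outside these results. First, the tame algorithm is polynomial in the condition number, not in its logarithm. A logarithmic bound would include a polynomial algorithm for the classical P-matrix problem. Second, the dichotomy concerns the component of the identity. This is the whole class for $\mathcal R_{\rm P}$ and every $\mathcal R_C$, but we have not classified the other components that a general reversal cone may have. Third, our hard instances use many blocks or one semidefinite block of large rank, and they do not cover a single second-order cone.
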